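# The Price of Dimension Reduction in Distributionally Robust Optimization with Gaussian Risk Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tam and Pesenti bound the worst-case risk of an aggregate loss $g(\mathbf X)$ over an $n$-dimensional Wasserstein ball using the law of $g(\mathbf X)$, the Lipschitz constant of $g$, and its linear part. We study how far such bounds can be improved when $\mathbf X$ is standard Gaussian and the norm is Euclidean. For monotone law-invariant risk functionals and continuous quasi-convex $g$, the problem with tolerance $\varepsilon$ lies between two copies of one univariate problem that depends only on the law of $g(\mathbf X)$. The lower copy has radius $\varepsilon$ and is the best lower bound in terms of that law. For the upper copy we find the smallest valid radius, for all $n\ge3$ and $\varepsilon>0$, up to an additive constant depending only on the Wasserstein order $p$. For fixed $\varepsilon$ it is asymptotic to $\sqrt{3/2}\,n^{1/6}\varepsilon^{2/3}$. For $p\ge 2$ we also construct two convex aggregation functions with the same law, Lipschitz constant, and linear part. For Expected Shortfall at a fixed level and tolerance, the first attains the Tam–Pesenti upper bound and the second comes within $O(n^{-1/4})$ of their lower bound.

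**Key words:** distributionally robust optimization, Wasserstein distance, Gaussian rearrangement, reverse concentration

## 1. Introduction

The inner problem of distributionally robust optimization (DRO) asks for the largest risk of a loss over a set of plausible models. With Wasserstein uncertainty it reads
$$\sup_{\mathbf Z\in\mathcal U^n_\varepsilon(\mathbf X)}\rho\big(g(\mathbf Z)\big),\tag{1}$$
where $\mathcal U^n_\varepsilon(\mathbf X)$ is the $p$-Wasserstein ball of radius $\varepsilon$ around the risk factors $\mathbf X$, the function $g:\mathbb R^n\to\mathbb R$ aggregates them, and $\rho$ is a law-invariant risk functional.

For linear $g$, problem (1) is exactly univariate (Mao et al. 2022, Wu et al. 2022), and Huang et al. (2025) characterize the losses for which such an exact reduction holds. For other losses there are first-order expansions in $\varepsilon$ (Bartl et al. 2021) and Lipschitz bounds. The latter are exact for expectations of convex losses when $p=1$ (Mohajerin Esfahani and Kuhn 2018). Tam and Pesenti (2025) give two-sided bounds for every $\rho$. If $g(\mathbf x)=\tilde g(\mathbf x^{(1)})+\boldsymbol\beta^T\mathbf x^{(2)}$ is $K$-Lipschitz, they prove
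$$\mathcal U_{|\boldsymbol\beta|\varepsilon}\big(g(\mathbf X)\big)\subseteq g\big(\mathcal U^n_\varepsilon(\mathbf X)\big)\subseteq\mathcal U_{K\varepsilon}\big(g(\mathbf X)\big).\tag{2}$$
The appeal of (2) is that its main input, the law of $g(\mathbf X)$, is easy to simulate. However, the ratio of the two radii is unbounded, and it is infinite when $g$ has no linear part.

We ask how much this law can say about (1) when $\mathbf X$ is standard Gaussian and the norm is Euclidean. Let $N$ be standard normal, and let $g^*$ be the non-decreasing function for which $g^*(N)$ has the law of $g(\mathbf X)$. For monotone $\rho$ and continuous quasi-convex $g$ we prove
$$\sup_{Y\in\mathcal U_\varepsilon(N)}\rho\big(g^*(Y)\big)\le\sup_{\mathbf Z\in\mathcal U^n_\varepsilon(\mathbf X)}\rho\big(g(\mathbf Z)\big)\le\sup_{Y\in\mathcal U_\delta(N)}\rho\big(g^*(Y)\big)\tag{3}$$
with $\delta=R_n(\varepsilon)+4+\sqrt p$, where
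$$R_n(\varepsilon)^2:=\inf_{w>0}\Big\{\varepsilon^2\Big(1+\frac1w\Big)+n\big(w-\log(1+w)\big)\Big\}.\tag{4}$$
Neither a Lipschitz constant nor a linear part is needed. The lower bound is attained for every law that can occur, and it is never worse than the one from (2).

Our main result is that the upper bound cannot be improved beyond the additive constant: for $n\ge3$, **it fails whenever $\delta<R_n(\varepsilon)-6$**. For $p=2$, convex $g$, and risk functionals that respect increasing convex order, we show that $\delta=R_n(\varepsilon)$ suffices, and we find the order of the optimal radius for every $n\ge 3$ and $\varepsilon>0$. For $p\ge2$, the same construction shows that both ends of (2) can be approached by functions with identical inputs.

The function $g^*$ is the Gaussian rearrangement of Ehrhard (1983). Our lower bound is a coupling form of Gaussian isoperimetry. For expectations it is dual to the comparison of infimum convolutions in Duggal et al. (2025).

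The upper bound reverses isoperimetry. The closest result is the bound $Cn^{1/4}$ of Ball (1993) on the Gaussian perimeter of convex sets, whose order Nazarov (2003) showed to be optimal using random polytopes. It controls boundary layers of width up to $n^{-1/4}$, whereas we need all widths. Valettas (2017) reverses Gaussian concentration for convex functions whose variance is comparable to $K^2$, an assumption we do not make. Two of our tools are borrowed. Adding Gaussian noise to convert transport cost into entropy is standard (Bobkov et al. 2001; see Bakry et al. 2012 for dimension-dependent versions), and our examples use Nazarov's random polytopes. What is new is the radius (4) and the fact that the two constructions agree on it.

Section 2 fixes notation. Section 3 proves the bounds, in part for more general references, and Section 4 proves their optimality. Section 5 treats an option portfolio.

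## 2. Wasserstein Uncertainty and Gaussian Rearrangement

We fix $p\in[1,\infty)$ and $\varepsilon>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable (rv). The set $\mathcal U^n_\varepsilon(\mathbf X)$ consists of all $\mathbf Z$ that can be coupled with $\mathbf X$ so that $\mathbb E|\mathbf Z-\mathbf X|^p\le\varepsilon^p$. We drop the superscript when $n=1$. The probability space is non-atomic and only laws matter, so we enlarge it freely. Throughout, $\mathbf W$ is a standard Gaussian vector in $\mathbb R^n$, $\Phi$ is the cdf of $N$, and $\bar\Phi=1-\Phi$.

**Definition 1 (Dominance of sets).** For sets of rvs, $\mathcal A\preceq_{st}\mathcal B$ means that each $Y\in\mathcal A$ is dominated in first-order stochastic order by some $Y'\in\mathcal B$. Likewise, $\mathcal A\preceq_{icx}\mathcal B$ means that for each $Y\in\mathcal A$ some $Y'\in\mathcal B$ satisfies $\mathbb E(Y-y)_+\le\mathbb E(Y'-y)_+$ for all $y$.

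The first relation gives $\sup_{\mathcal A}\rho\le\sup_{\mathcal B}\rho$ for every monotone law-invariant $\rho$ defined on both sets. This includes Value-at-Risk and all distortion risk measures. The second gives the same for every $\rho$ that respects increasing convex order, such as Expected Shortfall (ES) and concave distortion risk measures.

**Definition 2 (Gaussian rearrangement).** Given $g$ and $\mathbf X$, set $g^*(t):=F^{-1}_{g(\mathbf X)}(\Phi(t))$.

Then $g^*(N)$ has the law of $g(\mathbf X)$, and
$$\mathbb P\big(g(\mathbf X)>g^*(t)\big)\le\bar\Phi(t)\le\mathbb P\big(g(\mathbf X)\ge g^*(t)\big).\tag{5}$$
Below, $g$ is always continuous and $\mathbf X$ has connected support, so $g^*$ is continuous. We use four standard facts.

- **(G1)** If $A$ is closed and $\mathbb P(\mathbf W\in A)\ge\bar\Phi(y)$, then $\mathbb P(\operatorname{dist}(\mathbf W,A)\le r)\ge\bar\Phi(y-r)$ for $r\ge0$ (Sudakov and Tsirelson 1974, Borell 1975). Also, $\mathbb P(|\mathbf W|>\sqrt n+t)\le e^{-t^2/2}$ for $t\ge0$.
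- **(G2)** If $\mathbf X=\mathbf W$, then $g^*$ is convex when $g$ is convex, and $K$-Lipschitz when $g$ is $K$-Lipschitz (Ehrhard 1983; see Valettas 2017, Lemma 2.2).
- **(G3)** A law with Kullback–Leibler (KL) divergence at most $\delta^2/2$ from the law of $N$ is within $2$-Wasserstein distance $\delta$ of it (Talagrand 1996).
- **(G4)** For $t\ge0$, the function $e^{t^2/2}\bar\Phi(t)=\frac12\mathbb Ee^{-t|N|}$ is decreasing and at least $\frac12e^{-t}$. Hence $\bar\Phi(t)\ge\frac14e^{-t^2}$ and $\bar\Phi(t)\ge3e^{-(t+2)^2/2}$. In particular, if $\mathbb P(\zeta>t)\le3e^{-t^2/2}$ for all $t\ge0$, then $\zeta$ is stochastically dominated by $N_++2$.

**Lemma 1 (The radius).** *The infimum in (4) is attained at the unique $w$ with $\varepsilon^2=nw^3/(1+w)$. For this $w$,*
$$R_n(\varepsilon)^2=n\big(w^2+w-\log(1+w)\big)\in\big[nw^2,\tfrac32nw^2\big].\tag{6}$$
*The map $R_n$ is a concave increasing bijection of $[0,\infty)$, and*
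$$\max\{\varepsilon^2,\,n^{1/3}\varepsilon^{4/3}\}\le R_n(\varepsilon)^2\le\varepsilon^2+\tfrac32n^{1/3}\varepsilon^{4/3}.$$
*As $\varepsilon/\sqrt n\to0$, we have $R_n(\varepsilon)\sim\sqrt{3/2}\,n^{1/6}\varepsilon^{2/3}$.*

**Proof.** The objective in (4) is convex with derivative $-\varepsilon^2/w^2+nw/(1+w)$. Together with $0\le w-\log(1+w)\le w^2/2$, this gives the minimizer and (6). The minimizer increases from $0$ to $\infty$ with $\varepsilon$. By the envelope theorem,
$$R_n'(\varepsilon)^2=\frac{\varepsilon^2(1+1/w)^2}{R_n(\varepsilon)^2}=\Big(1-\frac{\log(1+w)}{w(1+w)}\Big)^{-1},$$
which decreases in $w$. Thus $R_n$ is concave.

The lower estimates follow from (4), (6), and $w^3\ge\varepsilon^2/n$. The upper estimate follows by evaluating (4) at $(\varepsilon^2/n)^{1/3}$. Finally, if $\varepsilon/\sqrt n\to0$, then $w\sim(\varepsilon^2/n)^{1/3}$ and $R_n(\varepsilon)^2\sim\frac32nw^2$. ∎

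## 3. Bounds from the Law of the Aggregate

### 3.1. Continuous Aggregation Functions

The lower bound requires no convexity.

**Theorem 1 (Lower bound).** *Let $\mathbf X=S(\mathbf W)$ for a $1$-Lipschitz map $S:\mathbb R^n\to\mathbb R^n$, and let $g$ be continuous. Then*
$$g^*\big(\mathcal U_\varepsilon(N)\big)\preceq_{st}g\big(\mathcal U^n_\varepsilon(\mathbf X)\big).$$

**Proof.** Since $S$ maps $\mathcal U^n_\varepsilon(\mathbf W)$ into $\mathcal U^n_\varepsilon(\mathbf X)$, we may replace $g$ by $g\circ S$ and assume $\mathbf X=\mathbf W$. Let $\|Y-N\|_p\le\varepsilon$, and consider the closed set
$$\Gamma=\Big\{\big((t,y),\mathbf x\big):\max_{|\mathbf z-\mathbf x|\le(y-t)_+}g(\mathbf z)\ge g^*(y)\Big\}.$$
By (5) and (G1), its section at $(t,y)$ has Gaussian measure at least $\bar\Phi(y-(y-t)_+)\ge\bar\Phi(t)$.

For a non-empty open $J\subseteq\mathbb R^2$, let $\Gamma(J)$ be the union of the sections over $J$. Then
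$$\mathbb P\big((N,Y)\in J\big)\le\sup_{(t,y)\in J}\bar\Phi(t)\le\mathbb P\big(\mathbf X\in\Gamma(J)\big).$$
By Strassen (1965, Theorem 11), this inequality for all open $J$ implies that some coupling of $(N,Y)$ with $\mathbf X$ is concentrated on $\Gamma$. Let $\mathbf Z$ be a measurable selection of the maximizer in the definition of $\Gamma$. Then $|\mathbf Z-\mathbf X|\le|Y-N|$ and $g(\mathbf Z)\ge g^*(Y)$. ∎

For $\mathbf X=\mathbf W$, the function $\mathbf x\mapsto g^*(x_1)$ produces the same aggregate law as $g$, and for it the two sets in Theorem 1 contain the same laws. Hence no larger lower bound can be computed from the law alone. The next result compares this bound with (2).

**Proposition 1.** *Let $\mathbf X=\mathbf W$ and let $g(\mathbf x)=\tilde g(\mathbf x^{(1)})+\boldsymbol\beta^T\mathbf x^{(2)}$ be continuous. Then $\mathcal U_{|\boldsymbol\beta|\varepsilon}(g(\mathbf X))\preceq_{st}g^*(\mathcal U_\varepsilon(N))$.*

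**Proof.** We may assume $\boldsymbol\beta\ne0$. Let $F=F_{g(\mathbf X)}$ and $h\ge0$. The set $\{g\le y+|\boldsymbol\beta|h\}$ is a translate of $\{g\le y\}$ by a vector of length $h$. The Neyman–Pearson lemma therefore gives
$$F(y+|\boldsymbol\beta|h)\le\Phi\big(\Phi^{-1}(F(y))+h\big).$$
Taking $y=g^*(t+h)-|\boldsymbol\beta|h$ yields $F(y)\ge\Phi(t)$, that is, $g^*(t+h)\ge g^*(t)+|\boldsymbol\beta|h$. Every member of the first set has the law of some $g^*(N)+\Delta$ with $\|\Delta\|_p\le|\boldsymbol\beta|\varepsilon$. This rv is at most $g^*(N+\Delta_+/|\boldsymbol\beta|)$. ∎

### 3.2. Quasi-Convex Aggregation Functions

An upper bound needs a shape assumption. For $g(\mathbf x)=\sin(\pi x_1/\varepsilon)$, the set $g(\mathcal U^n_\varepsilon(\mathbf W))$ contains the constant $1$, whereas $g^*<1$ everywhere. We therefore assume that $g$ is quasi-convex, meaning that its sublevel sets are convex. The reference only needs a Gaussian component.

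**Assumption 1.** $\mathbf X=\mathbf V+\mathbf W$, where $\mathbf V$ is independent of $\mathbf W$ and has a finite $p$-th moment.

We first show that if the complement of a convex set is sufficiently unlikely, then so is its neighbourhood.

**Lemma 2 (Change of variance).** *Let Assumption 1 hold and let $B$ be open with convex complement. For $r,v>0$ and $\varrho\ge\sqrt n$, put*
$$u=r\sqrt{1+1/v},\qquad G=u^2+v\varrho^2-n\log(1+v).$$
*Then $G\ge u^2$ and*
$$\mathbb P\big(\operatorname{dist}(\mathbf X,B)\le r,\ |\mathbf W|\le\varrho\big)\le\frac{e^{(G-u^2)/2}}{\bar\Phi(u)}\,\mathbb P(\mathbf X\in B).$$

**Proof.** The first claim follows from $v\ge\log(1+v)$. Let $\theta=v/(1+v)$ and $\mathbf X_0=\mathbf V+(1+v)^{-1/2}\mathbf W$. For an independent copy $\mathbf W'$ of $\mathbf W$, the vector $\mathbf X_0+\sqrt\theta\,\mathbf W'$ has the law of $\mathbf X$.

By separation, every point of $B$ lies in a half-space contained in $B$. Hence $\operatorname{dist}(\mathbf x,B)\le r$ implies $\mathbb P(\mathbf x+\sqrt\theta\,\mathbf W'\in B)\ge\bar\Phi(r/\sqrt\theta)=\bar\Phi(u)$. Consequently,
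$$\begin{aligned}\mathbb P(\mathbf X\in B)&\ge\bar\Phi(u)\,\mathbb P\big(\operatorname{dist}(\mathbf X_0,B)\le r\big)\\&=\bar\Phi(u)\,\mathbb E\Big[\mathbf 1_{\{\operatorname{dist}(\mathbf X,B)\le r\}}(1+v)^{n/2}e^{-v|\mathbf W|^2/2}\Big].\end{aligned}$$
On $\{|\mathbf W|\le\varrho\}$, the density in the last line is at least $e^{-(G-u^2)/2}$. ∎

**Proposition 2 (Reverse concentration).** *Let Assumption 1 hold and let $B$ be open with convex complement. Let $r>0$, $R=R_n(r)$, and $t,c\ge0$. If $\mathbb P(\mathbf X\in B)\le\bar\Phi(R+t+c)$, then*
$$\mathbb P\big(\operatorname{dist}(\mathbf X,B)\le r,\ |\mathbf W|\le\sqrt n+t\big)\le e^{-t^2/2-cR}.$$
*In particular, $\mathbb P(\operatorname{dist}(\mathbf X,B)\le r)\le2e^{-t^2/2}$.*

**Proof.** Let $w$ solve $r^2=nw^3/(1+w)$, and put $s=1+t/\sqrt n$. Apply Lemma 2 with $\varrho=s\sqrt n$ and $v=w/s$, so that
$$G=r^2+\frac{r^2s}{w}+nws-n\log\Big(1+\frac ws\Big).$$
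This expression is concave in $s$. At $s=1$ its value is $R^2$ and its derivative is $r^2/w+nw+nw/(1+w)=2nw$. By (6),
$$G\le R^2+2\sqrt n\,wt\le R^2+2Rt.$$
Thus $y:=R+t+c$ satisfies $y^2\ge G+t^2+2cR$, and in particular $y\ge u$. By (G4), $\bar\Phi(y)/\bar\Phi(u)\le e^{(u^2-y^2)/2}$. Lemma 2 now bounds the probability by $e^{(G-y^2)/2}\le e^{-t^2/2-cR}$. The last claim follows from (G1). ∎

The factor $e^{-cR}$ lets us treat all displacement lengths at once.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold and let $g$ be continuous and quasi-convex. Then*
$$g\big(\mathcal U^n_\varepsilon(\mathbf X)\big)\preceq_{st}g^*\big(\mathcal U_\delta(N)\big),\qquad\delta=R_n(\varepsilon)+4+\sqrt p.$$

**Proof.** The set $B_y:=\{g>g^*(y)\}$ is open, has convex complement, and satisfies $\mathbb P(\mathbf X\in B_y)\le\bar\Phi(y)$. Let $\tau(\mathbf x)\in[0,\infty]$ be the smallest $t\ge0$ such that
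$$g(\mathbf z)\le g^*\big(R_n(|\mathbf z-\mathbf x|)+t+2\big)\quad\text{for all }\mathbf z.\tag{7}$$
By continuity, $\tau$ is lower semicontinuous, and the minimum is attained when it is finite.

Suppose $\tau(\mathbf x)>t$. Choose $\mathbf z$ violating (7), and put $k=\lfloor R_n(|\mathbf z-\mathbf x|)\rfloor+1$. Then $\mathbf z\in B_{k+t+1}$ and $|\mathbf z-\mathbf x|\le R_n^{-1}(k)$. Applying Proposition 2 with $r=R_n^{-1}(k)$ and $c=1$ gives
$$\mathbb P\big(\tau(\mathbf X)>t\big)\le\mathbb P\big(|\mathbf W|>\sqrt n+t\big)+\sum_{k\ge1}e^{-t^2/2-k}\le2e^{-t^2/2}.$$
By (G4), we can choose $N$ so that $\tau(\mathbf X)\le N_++2$ almost surely.

Now let $D=|\mathbf Z-\mathbf X|$ satisfy $\|D\|_p\le\varepsilon$. By (7), we have $g(\mathbf Z)\le g^*(Y)$ for $Y=N_++4+R_n(D)$. The concave function $R_n$ lies below its tangent at $\varepsilon$, whose slope and intercept are non-negative. Minkowski's inequality therefore gives $\|R_n(D)\|_p\le R_n(\varepsilon)$. Hence
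$$\|Y-N\|_p\le\|N\|_p+4+R_n(\varepsilon)\le\delta.\qquad∎$$

### 3.3. Convex Aggregation Functions

For convex $g$ and $p=2$, the additive constant can be removed in increasing convex order.

**Theorem 3 (Quadratic cost).** *Let Assumption 1 hold, let $p=2$, and let $g$ be convex. Let $\mathcal K$ be the set of rvs whose law has KL divergence at most $R_n(\varepsilon)^2/2$ from the law of $g(\mathbf X)$. Then*
$$g\big(\mathcal U^n_\varepsilon(\mathbf X)\big)\preceq_{icx}\mathcal K\preceq_{st}g^*\big(\mathcal U_{R_n(\varepsilon)}(N)\big).$$

**Proof.** Let $\mathbf Z=\mathbf X+\mathbf H$ with $\mathbb E|\mathbf H|^2\le\varepsilon^2$. Let $w$ attain (4), and put $\theta=w/(1+w)$. Define $\mathbf Y=\mathbf Z+\sqrt\theta\,\mathbf W'$, where $\mathbf W'$ is an independent standard Gaussian vector. By Jensen's inequality, $g(\mathbf Y)$ dominates $g(\mathbf Z)$ in increasing convex order.

Let $P$ be the law of $(\mathbf V,\mathbf W,\mathbf H,\mathbf Y)$. Define a second law $Q$ by making two changes:

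- give $\mathbf W$ the covariance $(1+w)^{-1}I$;
- given $(\mathbf V,\mathbf W,\mathbf H)$, let $\mathbf Y$ be normal with mean $\mathbf V+\mathbf W$ and covariance $\theta I$.

The law of $\mathbf V$ and the conditional law of $\mathbf H$ given $(\mathbf V,\mathbf W)$ are unchanged. Under $Q$, the vector $\mathbf Y$ has the reference law. The chain rule gives
$$\mathrm{KL}(P\|Q)=\frac n2\big(w-\log(1+w)\big)+\frac{\mathbb E|\mathbf H|^2}{2\theta}\le\frac12R_n(\varepsilon)^2.$$
By data processing, $g(\mathbf Y)\in\mathcal K$.

For the second relation, take a member of $\mathcal K$ whose law has density $f$ with respect to that of $g(\mathbf X)$. Let $Y$ have density $f\circ g^*$ with respect to the law of $N$. Then $g^*(Y)$ has the required law, and the two KL divergences agree. By (G3), $Y\in\mathcal U_{R_n(\varepsilon)}(N)$. ∎

As $\varepsilon\to0$, the radius $R_n(\varepsilon)$ decays only like $\varepsilon^{2/3}$. The next result gives a linear rate.

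**Theorem 4 (Small tolerances).** *Let $\mathbf X=\mathbf W$, let $g$ be convex, and let $p>1$ and $q=p/(p-1)$. For a universal constant $C$,*
$$g\big(\mathcal U^n_\varepsilon(\mathbf X)\big)\preceq_{icx}g^*\big(\mathcal U_{Cqn^{1/4}\varepsilon}(N)\big).$$

**Proof.** See the Appendix. ∎

An affine change of variables extends Theorems 1–4 to any normal reference whose covariance $\Sigma$ has eigenvalues in $[\sigma_-^2,\sigma_+^2]$, with $\sigma_->0$. One replaces $\varepsilon$ by $\varepsilon/\sigma_+$ in the lower bound and by $\varepsilon/\sigma_-$ in the upper bounds. The Bregman–Wasserstein ball with Mahalanobis generator $\mathbf x^T\Sigma^{-1}\mathbf x$ and tolerance $\varepsilon^2$ is exactly an affine image of $\mathcal U^n_\varepsilon(\mathbf W)$ with $p=2$, so no eigenvalues enter in that case.

## 4. Optimality of the Bounds

Throughout this section $\mathbf X$ is standard Gaussian and $n\ge3$.

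### 4.1. Polyhedral Aggregation Functions

We construct functions that can be increased at unit rate from every point, although their laws are highly concentrated.

**Lemma 3 (Construction).** *For $w>0$ put*
$$s=\sqrt{\frac w{1+w}},\qquad a=s\sqrt n,\qquad b=\sqrt{n\log(1+w)},$$
*and assume $a\ge1$. There are unit vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ such that $g(\mathbf x)=\max_i|\boldsymbol\xi_i^T\mathbf x|$ satisfies:*

*i) $\mathbb E(a-g(\mathbf X))_+\le s/\sqrt2+1/a$;*

*ii) $0\le g^*(t)\le\sqrt{b^2+(t_++2)^2}$ for all $t$;*

*iii) $g(\mathbf X)+\Delta\in g(\mathcal U^n_\varepsilon(\mathbf X))$ for every rv $\Delta\ge0$ with $\|\Delta\|_p\le\varepsilon$.*

**Proof.** Let $\boldsymbol\xi$ be uniform on the sphere and let $\mathbf e$ be a unit vector. Then $|\boldsymbol\xi^T\mathbf e|$ has the non-increasing density $f(u)=c_n(1-u^2)^{(n-3)/2}$ on $[0,1]$. Its mean is
$$\frac{c_n}{n-1}=\frac{\mathbb E|N|}{\mathbb E|\mathbf W|}\ge\sqrt{\frac2{\pi n}}.$$
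Hence $c_n\ge\sqrt n/2$ and $f(s)\ge\frac12\sqrt n\,e^{-b^2/2}$.

Draw $M=\lceil2ae^{b^2/2}\rceil\le3ae^{b^2/2}$ independent copies of $\boldsymbol\xi$. For $0\le h\le s$,
$$\mathbb P\Big(\max_i|\boldsymbol\xi_i^T\mathbf e|<s-h\Big)\le\big(1-hf(s)\big)^M\le e^{-ha\sqrt n}.$$
Integrating over $h$ and averaging over $\mathbf e$, we find a realization of the $\boldsymbol\xi_i$ for which
$$\mathbb E\big(s-g(\mathbf X/|\mathbf X|)\big)_+\le\frac1{a\sqrt n}.$$

For i), homogeneity gives
$$\big(a-g(\mathbf X)\big)_+\le s\big(\sqrt n-|\mathbf X|\big)_++|\mathbf X|\,\big(s-g(\mathbf X/|\mathbf X|)\big)_+.$$
The length and direction of $\mathbf X$ are independent, so the second term has mean at most $1/a$. For the first term, $|\mathbf X|^2$ has mean $n$ and variance $2n$, so
$$\mathbb E\big(\sqrt n-|\mathbf X|\big)_+\le\frac{\mathbb E\big|n-|\mathbf X|^2\big|}{2\sqrt n}\le\frac1{\sqrt2}.$$

For ii), note that $b\ge a$. For $t\ge0$ and $y=\sqrt{b^2+t^2}$,
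$$\mathbb P\big(g(\mathbf X)>y\big)\le2M\bar\Phi(y)\le\frac{2Me^{-y^2/2}}{a\sqrt{2\pi}}\le3e^{-t^2/2}.$$
Now apply (G4) to $\zeta=\sqrt{(g(\mathbf X)^2-b^2)_+}$.

For iii), move $\mathbf X$ a distance $\Delta$ in the direction $\pm\boldsymbol\xi_i$ that attains the maximum. ∎

The choice $w=n^{-1/2}$ makes $g^*$ nearly flat.

**Lemma 4.** *Let $g$ be given by Lemma 3 with $w=n^{-1/2}$. If $\|Y-N\|_2\le\delta$, then*
$$\mathbb E|g^*(Y)-g^*(N)|\le18\,n^{-1/4}\,\delta(2+\delta).$$

**Proof.** Here $a^2=n/(\sqrt n+1)$, so $\max\{1,\sqrt n/2\}\le a^2\le\sqrt n$. Moreover, $s\le1/a$ and $b^2-a^2\le nw^2=1$. Lemma 3 i) and Markov's inequality give $\mathbb P(g(\mathbf X)\le a-4/a)<1/2$. Hence $g^*(0)\ge a-4/a$.

For $t\ge1$, Lemma 3 ii) gives $g^*(2t)\le a+(1+16t^2)/(2a)$. The function $g^*$ is non-decreasing, and it is convex by (G2). Its right derivative at $t\ge1$ is therefore at most
$$\frac{g^*(2t)-g^*(0)}t\le\frac{12.5\,t}a\le18n^{-1/4}t.$$
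So the slope is at most $18n^{-1/4}\max\{1,t\}$ for every real $t$, and
$$|g^*(Y)-g^*(N)|\le18n^{-1/4}\big(1+|N|+|Y-N|\big)|Y-N|.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### 4.2. The Optimal Radius

We now use in Lemma 3 the same $w$ that attains (4).

**Theorem 5 (No smaller radius is valid).** *Let $\mathbf X=\mathbf W$, $n\ge3$, and $\delta\ge0$.*

*i) If $g(\mathcal U^n_\varepsilon(\mathbf X))\preceq_{st}g^*(\mathcal U_\delta(N))$ for every convex Lipschitz $g$, then $\delta\ge R_n(\varepsilon)-6$. The same conclusion follows if the upper bound in (3) holds for all such $g$ and all monotone law-invariant $\rho$.*

*ii) Let $p\ge2$. If the upper bound in (3) holds for $\rho=\mathbb E$ and every convex Lipschitz $g$, then*
$$\delta\ge R_n(\varepsilon)-6\qquad\text{and}\qquad\delta\ge\min\{1,\,n^{1/4}\varepsilon/54\}.$$

**Proof.** To prove the bounds involving $R:=R_n(\varepsilon)$, we may assume $R>6$. Let $w$ attain (4). By (6), $nw^2>24$, so $a^2\ge\frac12\min\{n,nw^2\}\ge1$. Take $g$ from Lemma 3, and put
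$$m=a+\varepsilon,\qquad\eta=\mathbb E\big(a-g(\mathbf X)\big)_+.$$
Lemma 1 gives $\varepsilon=aw$. Hence $m=a(1+w)$, and
$$m^2-b^2=nw(1+w)-n\log(1+w)=R^2.\tag{8}$$
Furthermore, $ms=\sqrt n\,w\le R$. Lemma 3 i) then yields
$$m\eta\le\frac R{\sqrt2}+1+w\le\Big(\frac1{\sqrt2}+\frac16+\frac1{\sqrt3}\Big)R\le\frac32R.\tag{9}$$
By Lemma 3 iii), $g(\mathbf X)+\varepsilon$ belongs to $g(\mathcal U^n_\varepsilon(\mathbf X))$.

For i), take $\rho=\mathbb E\,\phi(\cdot)$ with the non-decreasing function $\phi(y)=\sqrt{(y_+^2-b^2)_+}$. By (8), $\phi(m)=R$. For $0\le y\le m$,
$$\phi(y)\ge\frac{\phi(y)^2}R\ge R-\frac{m^2-y^2}R\ge R-\frac{2m(m-y)}R.$$
Therefore, by (9),
$$\mathbb E\,\phi\big(g(\mathbf X)+\varepsilon\big)\ge R-\frac{2m\eta}R\ge R-3.$$
On the other hand, Lemma 3 ii) gives $\mathbb E\,\phi(g^*(Y))\le\mathbb EY_++2\le\delta+3$ for all $Y\in\mathcal U_\delta(N)$. Thus $\delta\ge R-6$.

For ii), every $Y\in\mathcal U_\delta(N)$ satisfies $\|Y_++2\|_2\le\delta+3$. The hypothesis and Lemma 3 ii) give
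$$0<m-\eta\le\mathbb Eg(\mathbf X)+\varepsilon\le\sqrt{b^2+(\delta+3)^2}.$$
Squaring and using (8) and (9), we obtain $(\delta+3)^2\ge R^2-3R\ge(R-3)^2$.

For the last bound, with no restriction on $R$, use the function of Lemma 4 instead. Together with Lemma 3 iii), it gives $\varepsilon\le18n^{-1/4}\delta(2+\delta)$. If $\delta\le1$, then $\delta\ge n^{1/4}\varepsilon/54$. ∎

Theorems 2 and 5 place the optimal radius in (3) in an interval of length $10+\sqrt p$. For quadratic cost we also obtain its order at every scale.

**Corollary 1 (Three regimes).** *Let $\mathbf X=\mathbf W$, $n\ge3$, and $p=2$. Let $\delta^*$ be the infimum of all $\delta$ such that $g(\mathcal U^n_\varepsilon(\mathbf X))\preceq_{icx}g^*(\mathcal U_\delta(N))$ for every convex $g$. Then $R_n(\varepsilon)-6\le\delta^*\le R_n(\varepsilon)$. Up to universal multiplicative constants,*
$$\delta^*\asymp\begin{cases}n^{1/4}\varepsilon,&\varepsilon\le n^{-1/4},\\ n^{1/6}\varepsilon^{2/3},&n^{-1/4}\le\varepsilon\le n^{1/2},\\ \varepsilon,&\varepsilon\ge n^{1/2}.\end{cases}$$

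**Proof.** Write $R=R_n(\varepsilon)$. Theorems 3 and 4 give $\delta^*\le\min\{R,2Cn^{1/4}\varepsilon\}$. Theorem 5 ii) gives $\delta^*\ge R-6$, which is at least $R/2$ when $R\ge12$. When $R<12$, it gives $\delta^*\ge\min\{R/12,n^{1/4}\varepsilon/54\}$. Now apply Lemma 1. ∎

The KL radius in Theorem 3 is also asymptotically optimal. By the last paragraph of its proof and Theorem 5 ii), a KL radius below $\frac12(R_n(\varepsilon)-6)_+^2$ cannot bound the worst-case expectation of every convex loss. For fixed $\varepsilon$, the smallest valid KL radius is therefore $(\frac34+o(1))\,n^{1/3}\varepsilon^{4/3}$.

### 4.3. Optimality of the Lipschitz Bounds

The bounds (2) also use $K$ and $\boldsymbol\beta$. This extra information need not narrow the range of possible values.

**Theorem 6 (Same inputs, opposite ends).** *Let $p\ge2$, $n\ge3$, and $K>\beta\ge0$, and let $\mathbf X$ be standard Gaussian in $\mathbb R^{n+1}$. There are convex functions $g_1,g_2$, both with Lipschitz constant $K$ and linear part $\beta x_{n+1}$, such that $g_1(\mathbf X)$ and $g_2(\mathbf X)$ have the same law and the following holds. For all $\varepsilon>0$ and every monotone law-invariant $\rho$ that is $\ell$-Lipschitz in $L^1$,*
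$$\sup_{\mathbf Z\in\mathcal U^{n+1}_\varepsilon(\mathbf X)}\rho\big(g_1(\mathbf Z)\big)=\sup_{Y\in\mathcal U_{K\varepsilon}(g_1(\mathbf X))}\rho(Y),$$
$$\sup_{\mathbf Z\in\mathcal U^{n+1}_\varepsilon(\mathbf X)}\rho\big(g_2(\mathbf Z)\big)\le\sup_{Y\in\mathcal U_{\beta\varepsilon}(g_2(\mathbf X))}\rho(Y)+\frac{18\,\ell K\varepsilon(2+\varepsilon)}{n^{1/4}}.$$

**Proof.** Take $g$ from Lemma 4, put $L=\sqrt{K^2-\beta^2}$, and define
$$g_1(\mathbf x)=L\,g(x_1,\dots,x_n)+\beta x_{n+1},\qquad g_2(\mathbf x)=L\,g^*(x_1)+\beta x_{n+1}.$$
The laws agree by independence. By (G2), $g^*$ is convex and $1$-Lipschitz. Its Lipschitz constant is exactly $1$, because $g(\mathbf x)\ge\boldsymbol\xi_1^T\mathbf x$ implies $g^*(t)\ge t$. So $g_1$ and $g_2$ are convex with Lipschitz constant $K$. Since $g$ and $g^*$ are non-negative, no other coordinate enters linearly with a non-zero coefficient.

The function $g_1$ is a maximum of linear functions whose gradients all have norm $K$. Let $\|Y-g_1(\mathbf X)\|_p\le K\varepsilon$. Moving $\mathbf X$ a distance $(Y-g_1(\mathbf X))_+/K$ along an active gradient gives a feasible $\mathbf Z$ with $g_1(\mathbf Z)\ge Y$. Together with (2), this proves the equality.

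For $g_2$, couple a feasible $\mathbf Z$ optimally with $\mathbf X$ and write
$$g_2(\mathbf Z)=\big[g_2(\mathbf X)+\beta(Z_{n+1}-X_{n+1})\big]+L\big[g^*(Z_1)-g^*(X_1)\big].$$
The first bracket lies in $\mathcal U_{\beta\varepsilon}(g_2(\mathbf X))$. Lemma 4 bounds the $L^1$ norm of the second. ∎

The theorem covers $\mathrm{ES}_\alpha$, with $\ell=1/(1-\alpha)$, and every signed Choquet integral with a bounded non-negative weight function. Any valid interval computed from the law, $K$, and $\beta$ must contain both worst-case values. For $\mathrm{ES}_\alpha$ and fixed $\varepsilon$, no such interval can therefore be shorter than the one from (2) by a fixed fraction in all dimensions.

## 5. Numerical Example

For a given portfolio the gain can nevertheless be large. Consider $n=500$ written call options on independent standardized factors, with loss $g(\mathbf x)=\sum_i(x_i-3)_+$. Let $p=2$, $\varepsilon=1$, and $\rho=\mathbb E$. Here $\mathbb Eg(\mathbf X)\approx0.191$, $K=\sqrt{500}$, and $\boldsymbol\beta=0$.

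For the upper bound, taking $w=0.13$ in (4) gives $R_{500}(1)^2/2\le6.292$. Also,
$$\mathbb Ee^{3(N-3)_+}=\Phi(3)+\tfrac12e^{-9/2}\le1.004205.$$
By Theorem 3 and the Donsker–Varadhan inequality, the worst-case expected loss is at most $(6.292+500\log1.004205)/3\le2.80$.

For the lower bound, $\mathbb P(g(\mathbf X)=0)=\Phi(3)^{500}>1/2$. The convex function $g^*$ is thus a non-negative mixture of the functions $(t-k)_+$ with $k\ge0$. By log-concavity, the ratio $\mathbb E(N+1-k)_+/\mathbb E(N-k)_+$ increases in $k$, and it exceeds $2.71$ at $k=0$. Theorem 1 with $Y=N+1$ gives the lower bound $2.71\,\mathbb Eg(\mathbf X)\ge0.51$.

| Method | Lower bound | Upper bound |
|---|---|---|
| Lipschitz bounds (2) | 0.19 | 22.56 |
| Theorems 1 and 3 | 0.51 | 2.80 |

## 6. Conclusion

For standard Gaussian risk factors, continuous quasi-convex aggregation, and monotone law-invariant risk functionals, the law of the aggregate bounds the worst-case risk from both sides. The cost of this reduction is an increase of the tolerance from $\varepsilon$ to $R_n(\varepsilon)$, which is necessary and sufficient up to an additive constant. For $p\ge2$, the gap in the Lipschitz bounds cannot be narrowed by a fixed fraction using their inputs alone. Our results do not address non-monotone risk functionals or non-Euclidean costs.

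## Appendix. Proof of Theorem 4

Below, $C\ge1$ denotes universal constants, $\Lambda=18n^{1/4}$, and $B_y=\{g>g^*(y)\}$.

**Step 1: a local envelope.** Let $T_0(\mathbf x)\in[1,\infty]$ be the smallest $t\ge1$ such that
$$g(\mathbf z)\le g^*\big(t+(\Lambda|\mathbf z-\mathbf x|-1/t)_+\big)\quad\text{for all }\mathbf z.\tag{10}$$
The right side is continuous and non-decreasing in $t$. We claim that $\mathbb P(T_0(\mathbf X)>t)\le C\bar\Phi(t)$ for $t\ge1$.

Suppose $\mathbf z$ violates (10), and put $k=\lfloor(t\Lambda|\mathbf z-\mathbf x|-1)_+\rfloor$. Then $\mathbf z\in B_{t+k/t}$ and $|\mathbf z-\mathbf x|\le r_k:=(k+2)/(\Lambda t)$. Put $y=n^{1/4}r_k=(k+2)/(18t)$, and apply Lemma 2 with
$$r=r_k,\qquad v=\frac y{t\sqrt n},\qquad\varrho^2=n+8\sqrt n\,t^2.$$
With these choices,
$$G\le r_k^2+\frac{r_k^2}v+v(\varrho^2-n)+\frac{nv^2}2\le9yt+2y^2\le2+\frac k2+\frac{k^2}{2t^2}.$$
By (G4), the prefactor in Lemma 2 is at most $4e^G$, and $\bar\Phi(t+k/t)\le\bar\Phi(t)e^{-k-k^2/(2t^2)}$. Since $\varrho\ge\sqrt n+2t$, (G1) gives
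$$\mathbb P\big(T_0(\mathbf X)>t\big)\le e^{-2t^2}+\sum_{k\ge0}4e^{2-k/2}\,\bar\Phi(t)\le C\bar\Phi(t).$$

**Step 2: a pointwise bound.** Let $D=|\mathbf Z-\mathbf X|$ satisfy $\|D\|_p\le\varepsilon$. Define the non-decreasing function
$$\bar D(t)=\frac1{\bar\Phi(t)}\int_{\Phi(t)}^1F_D^{-1}(u)\,du.$$
Hardy's inequality gives $\|\bar D(N)\|_p\le q\varepsilon$.

Choose standard normal rvs $N_1,N_2$ with $g(\mathbf X)=g^*(N_1)$ and $D=F_D^{-1}(\Phi(N_2))$. Set $T=\max\{T_0(\mathbf X),N_2\}$. Then (10) holds with $(\mathbf x,t)=(\mathbf X,T)$, and $D\le\bar D(T)$. For all real $t$,
$$\mathbb P(T>t)\le C\bar\Phi(t),\qquad\mathbb E\big[D\mathbf 1_{\{T>t\}}\big]\le C\bar\Phi(t)\bar D(t).\tag{11}$$
The second bound follows from the first, because $\sup_{\mathbb P(E)\le\alpha}\mathbb E[D\mathbf 1_E]$ is concave in $\alpha$ and vanishes at $0$.

Fix $y\in\mathbb R$, and put $f=(g-y)_+$ and $f^*=(g^*-y)_+$. Both are convex, the second by (G2). Let $\dot f$ be the right derivative of $f^*$, and let $\psi(t,d)=f^*(t+d)-f^*(t)$ for $d\ge0$. We claim that
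$$f(\mathbf Z)-f(\mathbf X)\le\Lambda DT\big(f^*(T)-f^*(N_1)\big)+\psi(T,\Lambda D).\tag{12}$$
By (10), $f\le f^*(T)$ on the ball of radius $1/(\Lambda T)$ around $\mathbf X$. In particular, $f^*(N_1)=f(\mathbf X)\le f^*(T)$. If $\Lambda DT\le1$, then (12) follows from convexity of $f$ along the ray from $\mathbf X$ through $\mathbf Z$. If $\Lambda DT>1$, it follows from $f(\mathbf Z)\le f^*(T+\Lambda D)$.

**Step 3: expectations.** Since $\dot f$ is non-negative and non-decreasing, Chebyshev's integral inequality gives
$$T\big(f^*(T)-f^*(N_1)\big)\le2\int_1^Tt\,\dot f(t)\,dt+T(1-N_1)_+\,\dot f(1).$$
Substituting this into (12) leaves three terms.

First, by (11) and $t\bar\Phi(t)\le\Phi'(t)$,
$$\mathbb E\Big[D\int_1^Tt\,\dot f(t)\,dt\Big]\le C\,\mathbb E\big[\dot f(N)\bar D(N)\big].$$

Second, $T$ and $(1-N_1)_+$ have $L^{2q}$ norms at most $C\sqrt q$, and $\dot f(1)\le\mathbb E\dot f(N)/\bar\Phi(1)$. Hölder's inequality gives
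$$\mathbb E\big[DT(1-N_1)_+\big]\,\dot f(1)\le Cq\varepsilon\,\mathbb E\dot f(N).$$

Third, $t\mapsto\psi(t,\Lambda\bar D(t))$ is non-negative and non-decreasing. Hence $D\le\bar D(T)$ and (11) give
$$\mathbb E\,\psi(T,\Lambda D)\le C\,\mathbb E\,\psi\big(N,\Lambda\bar D(N)\big).$$

The function $\psi(t,\cdot)$ is convex and vanishes at $0$. It is therefore superadditive, and it satisfies $d\,\dot f(t)\le\psi(t,d)$ and $C\psi(t,d)\le\psi(t,Cd)$. Combining the three estimates, we obtain
$$\mathbb Ef(\mathbf Z)\le\mathbb Ef^*(N)+\mathbb E\,\psi(N,\Delta)=\mathbb Ef^*(N+\Delta),\qquad\Delta=C\Lambda\big(\bar D(N)+q\varepsilon\big).$$
The rv $\Delta$ does not depend on $y$, and $\|\Delta\|_p\le Cqn^{1/4}\varepsilon$. ∎
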